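\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\KL}{KL}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bu}{\bm{u}}
\newcommand{\be}{\bm{e}}

\begin{document}

\title{Sharp Relaxed Triangle Inequality for R\'enyi Divergences of All Orders Between Multivariate Gaussian Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The R\'enyi divergence $D_\alpha$, whose order-one member is the Kullback--Leibler (KL) divergence, violates the triangle inequality. For Gaussian distributions $\N_1,\N_2,\N_3$, Xiao \textit{et al.} recently found the supremum of $\KL(\N_1\|\N_3)$ given $\KL(\N_1\|\N_2)$ and $\KL(\N_2\|\N_3)$. We solve this problem for every order $0<\alpha<\infty$ and in every dimension, and we find all maximizers whenever the supremum is finite. The supremum is always dimension-free. For $\alpha\ge1$ it has a closed form and is attained with equal means. For $1/2<\alpha<1$ there is a phase transition: the closed form holds exactly when an explicit polynomial inequality does. Beyond this threshold, and always when $\alpha=1/2$, the extremal means separate and the supremum has an elementary parametrization. For $\alpha\ge1$ we also give the infimum, and hence the exact range of the third divergence, together with sharp bounds for chains whose steps are measured in different orders. We apply the results to importance weighting and to group privacy.
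\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} R\'enyi divergence \cite{renyi,vEH} of order $\alpha>0$ between densities $p$ and $q$ is
\[
D_\alpha(p\,\|\,q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha},\qquad D_1=\KL .
\]
Different orders answer different questions. The order $1/2$ gives twice the Bhattacharyya distance, the order $2$ controls the variance of importance weights \cite{cortes}, and the orders above one define R\'enyi differential privacy \cite{mironov}. In each setting one often has to compare two distributions through a third.

For Gaussian distributions and $\alpha=1$, Zhang \textit{et al.} \cite{zhang} showed that this can be done with a loss independent of the dimension. Xiao \textit{et al.} \cite{xiao} then obtained the optimal bound. If $\KL(\N_1\|\N_2)=\Delta_1$ and $\KL(\N_2\|\N_3)=\Delta_2$, then
\begin{equation}\label{eq:xiao}
\KL(\N_1\|\N_3)\le \Delta_1+\Delta_2+\tfrac12(\lambda_1-1)(\lambda_2-1),
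\end{equation}
where $\lambda_i\ge1$ solves $\lambda_i-1-\log\lambda_i=2\Delta_i$. For $\Delta_1,\Delta_2>0$, equality requires a common mean and covariances that differ along a single direction.

The proof of \eqref{eq:xiao} optimizes the mean term and the covariance term separately and checks that the two optimizers are compatible. It uses the fact that the mean term of the KL divergence contains only one covariance matrix, which is false for every other positive order. This paper answers the following question: \textit{given $D_\alpha(\N_1\|\N_2)\le\Delta_1$ and $D_\alpha(\N_2\|\N_3)\le\Delta_2$, how large can $D_\alpha(\N_1\|\N_3)$ be?}

We treat means and covariances together. First-order optimality conditions make the three covariance matrices simultaneously diagonalizable. Second-order conditions leave only one nontrivial coordinate, and we solve the remaining scalar problem exactly. Our contributions are the following.
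\begin{enumerate}
\item For every order, we determine the supremum and, when it is finite, all maximizers (Theorem~\ref{thm:main}). Inequality \eqref{eq:xiao} with its equality conditions is the case $\alpha=1$.
\item We locate exactly where equal means stop being extremal. For example, if $1/2\le\alpha<1$ and $\Delta_1=\Delta_2$, they are extremal if and only if the corresponding variance ratio $\lambda>1$ satisfies $\lambda^3\le\alpha/(1-\alpha)$.
\item We give the sharp bound of order $\gamma\ge1$ along a chain whose steps are constrained in arbitrary orders at most $\gamma$ (Theorem~\ref{thm:chain}). In particular, the hypotheses of \eqref{eq:xiao} yield sharp bounds on all $D_\gamma(\N_1\|\N_3)$, $\gamma\ge1$, at once.
\item For $\alpha\ge1$, including KL, we find the exact set of values that $D_\alpha(\N_1\|\N_3)$ can take (Theorem~\ref{thm:range}).
\end{enumerate}

Section~\ref{sec:related} surveys earlier work and Section~\ref{sec:notation} fixes notation. Section~\ref{sec:main} states the results and outlines their proofs. Section~\ref{sec:discussion} contains comparisons and applications, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

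\section{Related Work}\label{sec:related}
General properties of R\'enyi divergence are collected in \cite{vEH}, and closed forms for common families in \cite{gil}. For arbitrary distributions, H\"older's inequality gives a weak triangle inequality \cite[Proposition 11]{mironov}, which needs a divergence of higher order than the one being bounded. Yu \cite{yu} proved reverse triangle inequalities for KL under relative log-concavity.

Between centered Gaussians, R\'enyi divergences are multiples of log-determinant divergences of positive definite matrices \cite{chebbi,cichocki}. Sra \cite{sra} proved that $\sqrt{D_{1/2}}$ is a metric in this centered setting. Section~\ref{sec:examples} shows that the answer is very different when the means are free.

The closest works are \cite{zhang} and \cite{xiao}. The former gives sharp bounds on the asymmetry of the Gaussian KL divergence and a relaxed triangle inequality that is not tight. The latter proves \eqref{eq:xiao}. We take from them the reduction to a standard middle distribution and the idea of measuring a divergence by an equivalent variance ratio. We know of no earlier solution of the problem with free means for a positive order other than one.

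\section{Notations}\label{sec:notation}
All Gaussians $\N_i=\N(\bmu_i,\bS_i)$ on $\mathbb R^n$ are nondegenerate, and $\beta=1-\alpha$. Up to a factor of two, we use the normalization of Liese and Vajda \cite{liese}, which makes sense for all real $\alpha$:
\[
d_\alpha(p,q)=-\frac{2}{\alpha\beta}\log\int p^\alpha q^\beta,\qquad d_1(p,q)=d_0(q,p)=2\KL(p\|q).
\]
Thus $D_\alpha=\frac\alpha2d_\alpha$ for $\alpha>0$, and $d_\alpha(p,q)=d_\beta(q,p)$. On the interval $J_\alpha=\{\lambda>0:\alpha+\beta\lambda>0\}$ put
\[
T(\lambda)=\frac{\lambda-1}{\alpha+\beta\lambda},\qquad
h_\alpha(\lambda)=\int_1^\lambda T(z)\frac{dz}z=\frac{\log(\alpha+\beta\lambda)-\beta\log\lambda}{\alpha\beta}.
\]
The last expression is read as a limit when $\alpha\beta=0$, so $h_1(\lambda)=\lambda-1-\log\lambda$. We set $h_\alpha=+\infty$ outside $J_\alpha$.

Since $T'(\lambda)=(\alpha+\beta\lambda)^{-2}$, the function $T$ is strictly increasing. On $J_\alpha$, the function $h_\alpha$ strictly decreases to $h_\alpha(1)=0$, then strictly increases, and tends to $+\infty$ at both ends. For $t\ge0$ let $w_\alpha^-(t)\le1\le w_\alpha^+(t)$ be the solutions of $h_\alpha(\lambda)=t$. For $\alpha=1$ these are the Lambert $W$ expressions called $w_1,w_2$ in \cite{zhang,xiao}. We omit the index $\alpha$ when it is clear.

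Write $d_{ij}=d_\alpha(\N_i,\N_j)$ and $\bm S_{ij}=\beta\bS_i+\alpha\bS_j$. Gaussian integration gives (see \cite{gil})
\begin{equation}\label{eq:closed}
d_{ij}=(\bmu_i-\bmu_j)^\top\bm S_{ij}^{-1}(\bmu_i-\bmu_j)+\sum_{k=1}^n h_\alpha(z_k)
\end{equation}
if $\bm S_{ij}\succ0$, and $d_{ij}=+\infty$ otherwise. Here $z_1,\dots,z_n$ are the eigenvalues of $\bS_j^{-1}\bS_i$. Hence $d_{ij}$ is continuous with values in $[0,\infty]$, is smooth where finite, and has compact sublevel sets when one argument is fixed. It is invariant under invertible affine maps.

\begin{definition}
The \emph{scalar triple} $(\nu_1,v_1;\nu_3,v_3)$ consists of $\N(\nu_1,v_1)$, $\N(0,1)$ and $\N(\nu_3,v_3)$. It is \emph{centered} if $\nu_1=\nu_3=0$, and \emph{trivial} if also $v_1=v_3=1$. Given $\N_2$ on $\mathbb R^n$, its \emph{lifts} are the triples with
\[
\N_i=\N\big(\bmu_2+\nu_i\be,\ \bS_2+(v_i-1)\be\be^\top\big),\qquad i=1,3,
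\]
where $\be$ is any vector with $\be^\top\bS_2^{-1}\be=1$. Lifting preserves every $d_{ij}$.
\end{definition}

Table~\ref{tab} lists abbreviations that depend on two multipliers $x,y>0$ and two variances $v_1,v_3>0$.

\begin{table}[!ht]
\caption{Notations}\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Notation & Description\\
\hline
$a,\ b,\ m$ & $1-x,\quad 1-y,\quad \alpha x+\beta y$\\
$A,\ B,\ C$ & $\alpha+\beta v_1,\quad \beta+\alpha v_3,\quad \beta v_1+\alpha v_3$ \ (the scalar forms of $\bm S_{12},\bm S_{23},\bm S_{13}$)\\
$K$ & $xA+yB-C=m-\beta av_1-\alpha bv_3$\\
$G$ & $xA(1-v_3)+yB(1-v_1)$\\
$\tau_1,\ \tau_2$ & $\beta axv_1A,\quad \alpha byv_3B$\\
$f(\lambda)$ & $\beta^2ax(\alpha+\beta y)\lambda^2+\alpha\beta ab(\alpha x-\beta y)\lambda-\alpha^2by(\beta+\alpha x)$\\
$g(\lambda)$ & $ab(\alpha+\beta\lambda)^2-xy\lambda$\\
$\Theta(\lambda_1,\lambda_2)$ & $\alpha(\alpha+\beta\lambda_1)-\beta\lambda_1^2\lambda_2(\alpha+\beta\lambda_2)$\\
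$\Omega$ & $\{(x,y):x>0,\ y>0,\ x+y<1\}$\\
\hline
\end{tabular}
\end{table}

\begin{definition}\label{def:Z}
Let $1/2\le\alpha<1$, $x,y>0$ and $x+y\le1$. Let $\lambda_f$ be the unique positive root of the quadratic $f$. Let $\lambda_g>0$ be the smaller root of the quadratic $g$, with $\lambda_g=+\infty$ if $g$ has no real root. Put
\[
\lambda=\min\{\lambda_f,\lambda_g\},\quad v_3=\frac{m}{\beta a\lambda+\alpha b},\quad v_1=\lambda v_3,\quad u=v_3\sqrt{\frac{g(\lambda)}{mC\tau_1}},
\]
and let $\Z(x,y)$ be the scalar triple $(xAu,v_1;-yBu,v_3)$. It satisfies $K=0$, so its divergences $d_{12},d_{23},d_{13}$ are respectively
\[
F_1(x,y)=h(v_1)+x^2Au^2,\quad F_2(x,y)=h(1/v_3)+y^2Bu^2,\quad F_3(x,y)=h(\lambda)+Cu^2 .
\]
\end{definition}

\section{Dimension-free Supremum}\label{sec:main}
Fix $\N_2$ and $t_1,t_2>0$. We study
\begin{equation}\tag{$P$}\label{P}
M_\alpha(t_1,t_2)=\sup\{d_{13}:\ d_{12}\le t_1,\ d_{23}\le t_2\}.
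\end{equation}
The supremum asked for in the introduction is $\frac\alpha2M_\alpha(2\Delta_1/\alpha,2\Delta_2/\alpha)$. Exchanging $\N_1$ and $\N_3$ shows that
\begin{equation}\label{eq:dual}
M_\alpha(t_1,t_2)=M_{1-\alpha}(t_2,t_1),
\end{equation}
with corresponding maximizers. It therefore suffices to treat $\alpha\ge1/2$.

\subsection{Core Lemma~\ref{lem:core}}
We first solve a problem with one constraint. For $\N_2=\N(\bm0,\bm I)$ and $\xi,\zeta,c\in(0,\infty)$, consider
\begin{equation}\tag{$P_w$}\label{Pw}
\min\ \frac{d_{12}}\xi+\frac{d_{23}}\zeta\qquad\text{s.t.}\quad d_{13}\ge c .
\end{equation}

\begin{lemma}\label{lem:core}
Let $\alpha\ge1/2$. In every dimension, the minimizers of \eqref{Pw} are exactly the lifts of the following scalar triple.
\begin{enumerate}
\item[(a)] For $\alpha\ge1$, it is $(0,\lambda_1;0,1/\lambda_2)$, where $\lambda_1,\lambda_2>1$ are uniquely determined by $\lambda_1\lambda_2=w^+(c)$ and $T(\lambda_1)/T(\lambda_2)=\xi/\zeta$.
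\item[(b)] For $\alpha<1$, it is $\Z(x,y)$, where $(x,y)\in\Omega$ is uniquely determined by $x/y=\xi/\zeta$ and $F_3(x,y)=c$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The proof is completed in Appendix~\ref{app:core}.
\end{IEEEproof}

The argument has four steps.
\begin{enumerate}
\item \textbf{Diagonalizing a Minimizer.} The Lagrange equations imply a matrix identity that makes the direction of the means a common eigenvector of the covariances. A minimizer is then a product of scalar triples (Appendix~\ref{app:diag}).
\item \textbf{Reducing to One Dimension.} Two nontrivial factors would violate the second-order optimality condition. For $\alpha\ge1$, the remaining factor must be centered (Appendix~\ref{app:one}).
\item \textbf{Solving the Scalar Equations.} For $\alpha<1$, the Lagrange equations split into the cases $f=0$ and $g=0$, and only the smallest positive root can occur (Appendix~\ref{app:scalar}).
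\item \textbf{Proving Uniqueness.} The function $F_3$ strictly decreases along every ray in $\Omega$, so one candidate remains (Appendix~\ref{app:scalar}).
\end{enumerate}

\subsection{Core Dimension-free Supremum}
\begin{theorem}\label{thm:main}
Let $\alpha\ge1/2$, $t_1,t_2>0$ and $\lambda_i=w_\alpha^+(t_i)$. For every $n\ge1$ and every $\N_2$, the supremum in \eqref{P} is attained with $d_{12}=t_1$ and $d_{23}=t_2$, and it is given as follows.
\begin{enumerate}
\item[(a)] Suppose that
\begin{equation}\label{eq:phase}
\beta\lambda_1^2\lambda_2(\alpha+\beta\lambda_2)\le\alpha(\alpha+\beta\lambda_1),
\end{equation}
as is always the case for $\alpha\ge1$. Then
\[
M_\alpha(t_1,t_2)=h_\alpha(\lambda_1\lambda_2).
\]
This is infinite exactly when $\alpha>1$ and $\lambda_1\lambda_2\ge\alpha/(\alpha-1)$. When it is finite, the maximizers are exactly the lifts of $(0,\lambda_1;0,1/\lambda_2)$.
\item[(b)] Suppose that $\alpha<1$. The map $(F_1,F_2)$ is a bijection from $\Omega$ onto $(0,\infty)^2$. If $(x,y)$ is the preimage of $(t_1,t_2)$, then
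\[
M_\alpha(t_1,t_2)=F_3(x,y),
\]
and the maximizers are exactly the lifts of $\Z(x,y)$. If \eqref{eq:phase} fails, then $M_\alpha(t_1,t_2)>h_\alpha(\lambda_1\lambda_2)$ and every maximizer has three distinct means.
\end{enumerate}
\end{theorem}

\begin{remark}
Condition \eqref{eq:phase} says that $\Theta(\lambda_1,\lambda_2)\ge0$. It never holds for $\alpha=1/2$. For $\alpha>1/2$ it holds when $t_1,t_2$ are small, since $\Theta(1,1)=2\alpha-1$. As $h_\alpha(e^s)\sim s^2/2$ for $s\to0$, the supremum of $D_\alpha(\N_1\|\N_3)$ is then $(1+o(1))(\sqrt{\Delta_1}+\sqrt{\Delta_2})^2$.
\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
See Appendix~\ref{app:main}.
\end{IEEEproof}

The theorem is derived from Lemma~\ref{lem:core} in two steps.
\begin{enumerate}
\item \textbf{Passing to Two Constraints.} A minimizer of \eqref{Pw} solves \eqref{P} for its own values of $d_{12}$ and $d_{23}$.
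\item \textbf{Matching the Constraints.} Every $(t_1,t_2)$ with a finite supremum arises in this way. The weights are explicit for $\alpha\ge1$ and come from the intermediate value theorem for $\alpha<1$.
\end{enumerate}

\subsection{Mixed Orders and the Infimum}
The next theorem allows a different order at each step. Since $d_0$ is twice the reverse KL divergence, it covers KL constraints in either direction.

\begin{theorem}\label{thm:chain}
Let $\gamma\ge1$, let $\alpha_1,\dots,\alpha_k\le\gamma$ be real, and let $t_1,\dots,t_k\ge0$. If Gaussians $\N_0,\dots,\N_k$ on $\mathbb R^n$ satisfy $d_{\alpha_i}(\N_{i-1},\N_i)\le t_i$ for all $i$, then
\[
d_\gamma(\N_0,\N_k)\le h_\gamma\Big(\prod_{i=1}^k w^+_{\alpha_i}(t_i)\Big).
\]
The bound, whether finite or not, is attained in every dimension.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:chain}.
\end{IEEEproof}

\begin{theorem}\label{thm:range}
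Let $\alpha\ge1$, $t_1,t_2>0$ and $\lambda_i^\pm=w_\alpha^\pm(t_i)$. In every dimension, the set of values of $d_{13}$ over Gaussian triples with $d_{12}=t_1$ and $d_{23}=t_2$ is the interval
\[
\Big[\,h_\alpha\big(\max\{1,\ \lambda_1^-\lambda_2^+,\ \lambda_1^+\lambda_2^-\}\big),\ \ h_\alpha(\lambda_1^+\lambda_2^+)\,\Big]\subseteq[0,\infty].
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:range}.
\end{IEEEproof}

\subsection{Examples}\label{sec:examples}
\subsubsection{Order One}
We have $h_1(\lambda_1\lambda_2)=h_1(\lambda_1)+h_1(\lambda_2)+(\lambda_1-1)(\lambda_2-1)$, so Theorem~\ref{thm:main}(a) is \eqref{eq:xiao}.

\subsubsection{Order Two}
Here $h_2(\lambda)=-\frac12\log(1-(\lambda-1)^2)$. With $r_{ij}=(1-e^{-2D_2(\N_i\|\N_j)})^{1/2}$, the sharp inequality reads
\[
r_{13}\le\min\{1,\ r_{12}+r_{23}+r_{12}r_{23}\}.
\]
For $\Delta_1=\Delta_2=\Delta$, the supremum of $D_2(\N_1\|\N_3)$ is finite exactly when $\Delta<\frac12\log\frac{1+\sqrt2}2\approx0.094$.

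\subsubsection{The Phase Transition}
Since $\Theta(\lambda,\lambda)=(\alpha+\beta\lambda)(\alpha-\beta\lambda^3)$, condition \eqref{eq:phase} for equal constraints is $\beta\lambda^3\le\alpha$. For $\alpha=8/9$, the extremal means therefore coincide exactly when $\Delta\le\frac92\log\frac{10}9-\frac12\log2\approx0.128$.

\subsubsection{Order One Half}
For $x=y$, Definition~\ref{def:Z} gives $v_1=v_3=x/(1-x)=:e^{-s}$ and $u^2=4(1-2x)/x^2$. So for $\Delta_1=\Delta_2=\Delta$,
\begin{equation}\label{eq:half}
\sup D_{1/2}(\N_1\|\N_3)=2\sinh s,\qquad\text{where}\quad \Delta=\log\cosh\frac s2+\frac{1-e^{-s}}2,\quad s>0 .
\end{equation}
The supremum is asymptotic to $4e^{2\Delta-1}$ as $\Delta\to\infty$.

\section{Discussions and Applications}\label{sec:discussion}
\subsection{Comparison with Existing Results}
Theorem~\ref{thm:main} and \eqref{eq:dual} extend the main theorem of \cite{xiao} from one order to all orders, and our proof does not use that theorem. The one-dimensional shape of the maximizers persists for all orders, whereas the equality of their means does not.

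Theorem~\ref{thm:chain} contains both \eqref{eq:xiao} and the sharp asymmetry bound of \cite[Theorem 1]{zhang}, which is the case $k=1$, $\alpha_1=0$, $\gamma=1$. Conversely, its cases involving only KL divergences follow by iterating those two results. Neither paper states the infimum in Theorem~\ref{thm:range}.

At order $1/2$ with equal constraints, Sra's theorem \cite{sra} gives the bound $4\Delta$ for centered Gaussians. For arbitrary distributions there is no finite bound once $\Delta\ge\log2$, as two mutually singular laws and their equal mixture show. By \eqref{eq:half}, Gaussians with free means have a bound that is always finite but grows exponentially.

\subsection{Applications}
\subsubsection{Importance Weights in Reinforcement Learning}
The relaxed triangle inequality has been used to extend guarantees over several policy updates \cite{liu}. Reusing old samples also calls for control of the second moment of the importance weights. Suppose that, at a given state, Gaussian policies satisfy $\KL(\pi_j\|\pi_{j-1})\le\epsilon$ for $j=1,\dots,k$, and let $\Lambda=w_1^+(2\epsilon)^k$. If $\Lambda<2$, Theorem~\ref{thm:chain} with $\gamma=2$ gives the sharp bound
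\[
\mathbb E_{\pi_0}\big[(\pi_k/\pi_0)^2\big]\le\big(\Lambda(2-\Lambda)\big)^{-1/2}.
\]
If $\Lambda\ge2$, the second moment can be infinite. Finite variance is thus guaranteed exactly when $k<\log2/\log w_1^+(2\epsilon)$, whatever the dimension of the action space.

\subsubsection{Group Privacy}
For a general mechanism, the group privacy bound of \cite[Proposition 2]{mironov} lowers the order from $\alpha$ to $\alpha/k$ for groups of size $k=2^j$. Suppose instead that the output is Gaussian, with mean and covariance that may both depend on the data, as in \cite{hendrikx}. If $\alpha\ge1$ and adjacent data sets give $D_\alpha\le\epsilon$, then by Theorem~\ref{thm:chain} data sets at distance $k$ give
\[
D_\alpha\le\tfrac\alpha2\,h_\alpha\big(w_\alpha^+(2\epsilon/\alpha)^k\big).
\]
The order is unchanged, and for fixed $k$ and $\alpha$ the bound is $(1+o(1))k^2\epsilon$ as $\epsilon\to0$.

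\section{Conclusion}\label{sec:conclusion}
We determined the optimal relaxed triangle inequality for R\'enyi divergences of every order between Gaussian distributions. When the supremum is finite, the extremal distributions differ along one direction only, and a polynomial inequality decides whether their means coincide. For orders at least one we also obtained the infimum and the sharp inequality for chains of mixed orders. These last two questions remain open for orders in $(0,1)$.

\appendices

\section{Lemma~\ref{lem:diag} and Its Proof}\label{app:diag}
In Appendices~\ref{app:diag}--\ref{app:main} we assume $\alpha\ge1/2$ and, by affine invariance, $\N_2=\N(\bm0,\bm I)$. For $x,y>0$ let
\[
L=d_{13}-d_{12}/x-d_{23}/y ,
\]
regarded as a function of the parameters of $\N_1$ and $\N_3$. We write $\nabla_i$ for the gradient in the parameters of $\N_i$. The equation $\nabla L=0$ means
\begin{equation}\label{eq:crit}
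\nabla_1d_{12}=x\nabla_1d_{13},\qquad \nabla_3d_{23}=y\nabla_3d_{13}.
\end{equation}

\begin{lemma}\label{lem:diag}
Problem \eqref{Pw} has a minimizer. Every minimizer satisfies $d_{13}=c$ and has multipliers $x,y>0$, with $x/y=\xi/\zeta$, for which the following hold.
\begin{enumerate}
\item[(i)] $\nabla L=0$, and the Hessian of $L$ is negative semidefinite on the hyperplane tangent to $\{d_{13}=c\}$.
\item[(ii)] After an orthogonal change of coordinates, the minimizer is a product of $n$ scalar triples, called its blocks. Each nontrivial block has the form $(xAu,v_1;-yBu,v_3)$ with $A,B,C>0$ and $K=0$.
\item[(iii)] At most one block is not centered. If there is one, then $\alpha\beta ab>0$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The feasible set is closed and contains points with finite objective, such as suitable mean shifts. The objective has compact sublevel sets, so a minimizer exists.

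Put $\bu_{ij}=\bm S_{ij}^{-1}(\bmu_i-\bmu_j)$ and $\bm T_{ij}=(\bS_i-\bS_j)\bm S_{ij}^{-1}$. For $\beta\ne0$, the sum in \eqref{eq:closed} equals $(\log|\bm S_{ij}|-\beta\log|\bS_i|-\alpha\log|\bS_j|)/(\alpha\beta)$. Differentiation gives the following formulas, which also hold for $\beta=0$:
\begin{gather*}
\nabla_{\bmu_i}d_{ij}=-\nabla_{\bmu_j}d_{ij}=2\bu_{ij},\\
\bS_i\nabla_{\bS_i}d_{ij}=\bm T_{ij}-\beta\bS_i\bu_{ij}\bu_{ij}^\top,\qquad
\bS_j\nabla_{\bS_j}d_{ij}=-\bm T_{ij}-\alpha\bS_j\bu_{ij}\bu_{ij}^\top .
\end{gather*}
In particular, each of $\nabla_id_{ij}$ and $\nabla_jd_{ij}$ vanishes only when $\N_i=\N_j$. The objective therefore has no feasible critical point. So a minimizer has $d_{13}=c$, and $\nabla d_{13}\ne0$ there. The standard necessary conditions for a minimum with one regular active constraint \cite[Theorems 12.1 and 12.5]{nocedal} give $r\ge0$ such that $d_{12}/\xi+d_{23}/\zeta-rd_{13}$ has zero gradient, and has positive semidefinite Hessian on the tangent hyperplane. Since the gradient of the objective is nonzero, $r>0$. Taking $(x,y)=r(\xi,\zeta)$ proves (i).

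Let $\bu=\bu_{13}$. Equations \eqref{eq:crit} become
\begin{gather}
\bmu_1=x\bm S_{12}\bu,\qquad \bmu_3=-y\bm S_{23}\bu,\label{eq:mean}\\
x\bm T_{13}-\bm T_{12}=\beta ax\,\bS_1\bu\bu^\top,\qquad
\bm T_{23}-y\bm T_{13}=\alpha by\,\bS_3\bu\bu^\top.\label{eq:cov}
\end{gather}
Let $\bm K=x\bm S_{12}+y\bm S_{23}-\bm S_{13}=m\bm I-\beta a\bS_1-\alpha b\bS_3$. By \eqref{eq:mean}, $\bm K\bu=\bm0$. Multiply the two equations in \eqref{eq:cov} on the right by $\bm S_{12}$ and $\bm S_{23}$ respectively, and subtract. Since $\bm T_{12}\bm S_{12}+\bm T_{23}\bm S_{23}=\bS_1-\bS_3=\bm T_{13}\bm S_{13}$, we obtain
\begin{equation}\label{eq:key}
\bm T_{13}\bm K=\beta ax\,\bS_1\bu\bu^\top\bm S_{12}-\alpha by\,\bS_3\bu\bu^\top\bm S_{23}.
\end{equation}

Suppose $\bu\ne\bm0$. Applying \eqref{eq:key} to $\bu$, and writing out $\bm K\bu=\bm0$, gives
\[
x(\bu^\top\bm S_{12}\bu)\,\beta a\bS_1\bu=y(\bu^\top\bm S_{23}\bu)\,\alpha b\bS_3\bu,\qquad
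\beta a\bS_1\bu+\alpha b\bS_3\bu=m\bu .
\]
The inner product of the first equation with $\bu$ shows that $\beta a$ and $\alpha b$ have the same sign. If both were zero, then $y=1$ and $\beta=\beta x$, so $m=x>0$, contradicting the second equation. Hence $\alpha\beta ab>0$. The nonzero vectors $\beta a\bS_1\bu$ and $\alpha b\bS_3\bu$ are positive multiples of each other, and their sum is $m\bu$. Thus $\bu$ is an eigenvector of both $\bS_1$ and $\bS_3$.

Whether or not $\bu=\bm0$, the space $\bu^\perp$ is therefore invariant under $\bS_1$ and $\bS_3$. On it, \eqref{eq:cov} reads $T(\bS_1)/x=\bm T_{13}=T(\bS_3^{-1})/y$. Since $T$ is injective, $\bS_1$ and $\bS_3$ have the same eigenspaces there. So both are diagonal in an orthonormal basis $\be_1,\dots,\be_n$ in which $\bu$ is a multiple of $\be_1$. With \eqref{eq:mean}, this gives the product form and (iii).

A block with $u\ne0$ has $K=0$ because $\bm K\bu=\bm0$. In a nontrivial centered block, the diagonal entry of $\bm T_{13}$ is nonzero by \eqref{eq:cov}, so $K=0$ by \eqref{eq:key}.
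\end{IEEEproof}

\section{Lemma~\ref{lem:one} and Its Proof}\label{app:one}
\begin{lemma}\label{lem:one}
Every minimizer of \eqref{Pw} has exactly one nontrivial block, and its multipliers satisfy $x+y\le1$. If $\alpha\ge1$, that block is centered.
\end{lemma}
We first prove two lemmas on scalar triples.

\subsection{Lemma~\ref{lem:id} and Its Proof}
\begin{lemma}\label{lem:id}
Let $x,y,v_1,v_3>0$ satisfy $A,B,C>0$ and $K=0$. Put $\lambda=v_1/v_3$, $T=T(\lambda)=(v_1-v_3)/C$ and $\Theta=\Theta(v_1,1/v_3)$.
\begin{enumerate}
\item[(i)] The triple $(xAu,v_1;-yBu,v_3)$ is a critical point of $L$ if and only if $G=C\tau_1u^2=C\tau_2u^2$.
\item[(ii)] $mG=v_3^2\,g(\lambda)$ and $m(\tau_1-\tau_2)=v_3^2f(\lambda)$.
\item[(iii)] If $G=0$ and $(v_1,v_3)\ne(1,1)$, then $T\ne0$, $v_1-1=xAT$, $1-v_3=yBT$, and
\begin{equation}\label{eq:tau}
\tau_2-\tau_1=\frac{(v_1-1)(1-v_3)}{T^2C}\Big(\frac{\alpha v_3^2}B-\frac{\beta v_1^2}A\Big)=\frac{xyv_3^2}{C}\,\Theta .
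\end{equation}
\item[(iv)] If $\alpha\ge1$ or $\lambda<1$, then $\Theta>0$. If $\lambda>1$ and $\Theta\ge0$, then $\beta\lambda<\alpha$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) Since $C=xA+yB$, the triple has $\bu_{13}=u$ and satisfies \eqref{eq:mean}. The same relation gives
\begin{equation}\label{eq:G}
xT-\frac{v_1-1}A=\frac G{AC},\qquad \frac{1-v_3}B-yT=\frac G{BC}.
\end{equation}
Substituting these in \eqref{eq:cov} proves (i).

(ii) We have $G=C-xAv_3-yBv_1=\beta bv_1+\alpha av_3-(\beta x+\alpha y)v_1v_3$. Using both expressions $m=\beta av_1+\alpha bv_3=\alpha x+\beta y$, and $a-b=y-x$, we get
\[
mG=(\beta av_1+\alpha bv_3)(\beta bv_1+\alpha av_3)-(\alpha x+\beta y)(\beta x+\alpha y)v_1v_3=abC^2-xyv_1v_3 .
\]
This is the first identity. The second follows from $mA=\beta(\alpha+\beta y)v_1+\alpha^2bv_3$ and $mB=\beta^2av_1+\alpha(\beta+\alpha x)v_3$.

(iii) By \eqref{eq:G}, $v_1-1=xAT$ and $1-v_3=yBT$, so $T\ne0$. Also
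\[
aT=\frac{v_1-v_3}C-\frac{v_1-1}A=\frac{v_1(1-v_3)}{AC},\qquad
bT=\frac{v_1-v_3}C-\frac{1-v_3}B=\frac{v_3(v_1-1)}{BC}.
\]
Substitution in $\tau_1,\tau_2$ gives the first equality in \eqref{eq:tau}. The second uses $\Theta=\alpha A-\beta\lambda^2B$.

(iv) If $\beta\le0$, then $\Theta=\alpha A-\beta\lambda^2B>0$ and $\beta\lambda<\alpha$. If $0<\beta\le\alpha$, both claims follow from $\Theta=\alpha^2-\beta^2\lambda^2-\alpha\beta v_1(\lambda-1)$.
\end{IEEEproof}

\subsection{Lemma~\ref{lem:centered} and Its Proof}
Let $H(s)=h(e^s)$. Then $H'(s)=T(e^s)$ and $H''(s)=e^s/(\alpha+\beta e^s)^2$.

\begin{lemma}\label{lem:centered}
Every nontrivial centered block of a minimizer satisfies $v_1>1>v_3$, $\Theta(v_1,1/v_3)\ge0$ and $\beta v_1/v_3<\alpha$.
\end{lemma}

\begin{IEEEproof}
The block is a critical point of $L$ with $K=0$ and $u=0$. Hence $G=0$ and Lemma~\ref{lem:id}(iii) applies. Let $c'=h(v_1/v_3)$.

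Consider nearby variances $(e^{s_1},e^{-s_2})$ with $H(s_1+s_2)\le c'$, and evaluate $A,B,C,K$ at them, keeping $x,y$ fixed. Choose the means $xAu'$ and $-yBu'$, where $(xA+yB)^2u'^2/C=c'-H(s_1+s_2)$. The new block still contributes $c'$ to $d_{13}$, and its contribution to $d_{12}/x+d_{23}/y$ is
\[
\Phi(s_1,s_2)=\frac{H(s_1)}x+\frac{H(s_2)}y+\big(c'-H(s_1+s_2)\big)\frac{C}{C+K}.
\]
Since $T\ne0$, the condition $H(s_1+s_2)\le c'$ locally describes a half-plane. The original block minimizes $\Phi$ there. Moreover $\nabla\Phi=0$ at that block, because $K=0$ and $H'(s_1)/x=H'(s_2)/y=T$. So the Hessian of $\Phi$ is nonnegative on a half-plane of directions, and hence on all directions.

Its value in the direction $(v_1-1,\,1-v_3)$ is
\[
T\Big[\frac{v_1(v_1-1)}A+\frac{v_3(1-v_3)}B-\frac{v_1v_3(v_1-v_3)}C\Big]+2T^2\dot K ,
\]
where $\dot K=-\beta av_1(v_1-1)+\alpha bv_3(1-v_3)=T(\tau_2-\tau_1)$ is the derivative of $K$ in this direction. In the bracket, write $v_1-v_3=(v_1-1)+(1-v_3)$, and use $C-v_3A=\beta v_1(1-v_3)$ and $C-v_1B=-\alpha v_3(v_1-1)$. By \eqref{eq:tau}, the bracket equals $-T^2(\tau_2-\tau_1)$.

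Thus $T^3(\tau_2-\tau_1)\ge0$, that is, $T\Theta\ge0$. By Lemma~\ref{lem:id}(iv), $T<0$ would imply $\Theta>0$. Hence $T>0$ and $\Theta\ge0$. The other claims follow from Lemma~\ref{lem:id}(iii) and (iv).
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:one}}
\begin{IEEEproof}
Since $c>0$, some block is nontrivial. By Lemma~\ref{lem:diag}(iii), two nontrivial blocks can occur in only two ways.

\emph{Case 1: block 1 has $u\ne0$, and block 2 is nontrivial and centered.} Let $A',B',C'$ belong to block 2, so that $xA'+yB'=C'$. Replace $\bmu_1,\bmu_3,\bS_3$ by
\[
\bmu_1+\sigma xA'\be_2,\qquad \bmu_3-\sigma yB'\be_2,\qquad \bS_3+\theta(\be_1\be_2^\top+\be_2\be_1^\top).
\]
Reflecting the second coordinate sends $(\sigma,\theta)$ to $(-\sigma,-\theta)$ and preserves $d_{13}$. So the $(\sigma,\theta)$-plane lies in the tangent hyperplane. Only the mean terms in \eqref{eq:closed} depend on $\sigma$, and at the origin they give
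\[
L_{\sigma\sigma}=2(C'-xA'-yB')=0,\qquad L_{\sigma\theta}=-2\alpha u+2\alpha yu=-2\alpha bu .
\]
The last quantity is nonzero by Lemma~\ref{lem:diag}(iii). The Hessian is thus indefinite on this plane, contradicting Lemma~\ref{lem:diag}(i).

\emph{Case 2: two blocks are nontrivial and centered.} Consider one of them, and put $s_1=\log v_1$ and $s_2=-\log v_3$. Both are positive by Lemma~\ref{lem:centered}. The block contributes $H(s_1+s_2)-H(s_1)/x-H(s_2)/y$ to $L$. Let
\[
k(s)=H'(s)/H''(s)=\alpha(1-e^{-s})+\beta(e^s-1),
\]
and put $k_j=k(s_j)>0$ and $k_0=k(s_1+s_2)>0$. The second derivative of the contribution in the direction $(k_1,k_2)$ is $T(k_1+k_2)(k_1+k_2-k_0)/k_0$. This is positive, since $T>0$ and
\[
k_1+k_2-k_0=(1-e^{-s_1})(1-e^{-s_2})(\alpha-\beta v_1/v_3)>0
\]
by Lemma~\ref{lem:centered}. As $L$ is additive over blocks, the two blocks give a plane on which its Hessian is positive definite. (At a critical point the Hessian form does not depend on the coordinates.) This plane meets the tangent hyperplane nontrivially, again contradicting Lemma~\ref{lem:diag}(i).

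So there is exactly one nontrivial block. It follows that the optimal value of \eqref{Pw} is the same in all dimensions. Hence the product of this block with one trivial block is a minimizer in dimension two, and by \eqref{eq:crit} it has the same multipliers. Add $\sigma x\be_2$ to $\bmu_1$ and $-\sigma y\be_2$ to $\bmu_3$. This direction is tangent, and $L_{\sigma\sigma}=2(x+y)(x+y-1)$. Therefore $x+y\le1$, and so $a,b>0$. If $\alpha\ge1$, then $\alpha\beta ab\le0$, and the block is centered by Lemma~\ref{lem:diag}(iii).
\end{IEEEproof}

\section{Lemmas~\ref{lem:Z} and~\ref{lem:mono} and Their Proofs}\label{app:scalar}
Throughout this appendix, $1/2\le\alpha<1$.

\subsection{Lemma~\ref{lem:Z} and Its Proof}
\begin{lemma}\label{lem:Z}
The triple $\Z(x,y)$ is a critical point of $L$ and is continuous in $(x,y)\in\Omega$. Every minimizer of \eqref{Pw} has multipliers $(x,y)\in\Omega$ and is a lift of $\Z(x,y)$.
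\end{lemma}

\begin{IEEEproof}
Let $x,y>0$ and $x+y\le1$. The positive pairs $(v_1,v_3)$ on the line $K=0$ are parametrized by $\lambda=v_1/v_3\in(0,\infty)$. The triple $\Z(x,y)$ is critical by Lemma~\ref{lem:id}(i) and (ii), because either $\tau_1=\tau_2$ or $G=u=0$.

The quadratic $f$ is negative on $(0,\lambda_f)$ and positive on $(\lambda_f,\infty)$. Suppose $g$ has real roots $\lambda_g\le\lambda_g'$. They are positive with product $\alpha^2/\beta^2$, so $\lambda_g\le\alpha/\beta\le\lambda_g'$. We claim that
\begin{equation}\label{eq:order}
\lambda_f\le\lambda_g' .
\end{equation}
If $\lambda_g'>1$, the point of the line with ratio $\lambda_g'$ has $G=0$, and it has $\Theta<0$ by Lemma~\ref{lem:id}(iv). By \eqref{eq:tau}, $\tau_1>\tau_2$ there. So $f(\lambda_g')>0$, and \eqref{eq:order} holds.

Next, $g(1)=1-x-y$. If $x+y=1$, then $\lambda_g=1$, the point $(1,1)$ lies on the line, and there $\tau_2-\tau_1=(\alpha-\beta)xy\ge0$. Thus $\lambda_f\ge1$ and $\Z(x,y)$ is trivial. In the remaining case $\lambda_g'=1$ of \eqref{eq:order}, we have $x+y=1$ and $\alpha=\beta$, so the same computation gives $\lambda_f=1$. This proves \eqref{eq:order}.

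The root $\lambda_f$ is smooth in $(x,y)$, and $\lambda_g$ is continuous on the closed set where it is finite. On the boundary of that set in $\Omega$, the quadratic $g$ has a double root, and $\min\{\lambda_f,\lambda_g\}=\lambda_f$ by \eqref{eq:order}. Hence $\Z$ is continuous.

Now take the nontrivial block of a minimizer, and let $\lambda=v_1/v_3$. By reflection we may assume $u\ge0$. If $u>0$, Lemma~\ref{lem:id}(i) gives $\tau_1=\tau_2$ and $G>0$. So $\lambda=\lambda_f$ and $g(\lambda_f)>0$, and \eqref{eq:order} forces $\lambda_f<\lambda_g$. If $u=0$, then $g(\lambda)=0$, while Lemma~\ref{lem:centered} and \eqref{eq:tau} give $\lambda<\alpha/\beta$ and $f(\lambda)\le0$. So $\lambda=\lambda_g\le\lambda_f$. In both cases the block is $\Z(x,y)$. It is nontrivial, so $x+y<1$.
\end{IEEEproof}

\subsection{Lemma~\ref{lem:mono} and Its Proof}
\begin{lemma}\label{lem:mono}
The function $F_3$ is strictly decreasing along every ray from the origin in $\Omega$.
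\end{lemma}

\begin{IEEEproof}
Normalize the direction $(\xi,\zeta)$ of the ray by $\alpha\xi+\beta\zeta=1$, so that $(x,y)=m(\xi,\zeta)$. Since $F_3$ is continuous, it suffices to show that it is strictly decreasing in $m$ on the closed set where $u=0$, and has negative derivative on the open set where $u>0$.

Where $u=0$, we have $F_3=h(\lambda_g)$. Here $1<\lambda_g\le\alpha/\beta$, because $g(1)>0$ and $1\le\lambda_g'$. Also
\[
\frac{\lambda_g}{(\alpha+\beta\lambda_g)^2}=\Big(\frac1x-1\Big)\Big(\frac1y-1\Big).
\]
The left side is strictly increasing in $\lambda_g$ on $(0,\alpha/\beta]$, and the right side is strictly decreasing in $m$. This proves the first assertion.

Where $u>0$, we have $\lambda=\lambda_f$, and $\Z$ is smooth in $m$. Let $W=F_1/\xi+F_2/\zeta$. Since $\Z$ is a critical point of $L$, we have $dW/dm=m\,dF_3/dm$. So it suffices to show $dW/dm<0$. Put $U=\beta v_1$, $V=\alpha v_3$, $X=xA$ and $Y=yB$. The equations $K=0$ and $\tau_1=\tau_2$ read
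\begin{equation}\label{eq:UV}
aU+bV=m,\qquad C=U+V=X+Y,\qquad aUX=bVY .
\end{equation}

\emph{Step 1: both variances increase with $m$.} Let $\ell_i=d\log v_i/d\log m$. Differentiating the first equation of \eqref{eq:UV}, and the logarithm of the last, gives
\[
aU\ell_1+bV\ell_3=C,\qquad \Big(1+\frac UA\Big)\ell_1-\Big(1+\frac VB\Big)\ell_3=\frac xa-\frac yb .
\]
With $E=aU(1+V/B)+bV(1+U/A)>0$, the solution satisfies
\begin{align*}
E\ell_1&=C(1+V/B)+bV(x/a-y/b)>C-yV>0,\\
E\ell_3&=C(1+U/A)-aU(x/a-y/b)>C-xU>0 .
\end{align*}

\emph{Step 2: $W$ as a function of the variances.} The mean terms contribute $mCu^2=mG/\tau_1$ to $W$. By \eqref{eq:UV}, $m=\tau_1/X+\tau_1/Y=\tau_1C/(XY)$, so this contribution is $CG/(XY)$. Hence $W=\Psi(v_1,v_3)$, where
\[
\Psi(v_1,v_3)=\frac{h(v_1)}\xi+\frac{h(1/v_3)}\zeta+(\xi A+\zeta B)\Big(\frac{1-v_1}{\xi A}+\frac{1-v_3}{\zeta B}\Big)
\]
does not involve $m$. It remains to show that both partial derivatives of $\Psi$ are negative at points satisfying \eqref{eq:UV}. Both $\Psi$ and \eqref{eq:UV} are invariant under the exchange $(\alpha,\xi,x,v_1)\leftrightarrow(\beta,\zeta,y,v_3)$, and the next step uses only $\alpha,\beta>0$. So we treat only $\partial\Psi/\partial v_3$.

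\emph{Step 3: the sign of the derivative.} We first show that $V>\alpha x$. By \eqref{eq:UV} and $X>\alpha x$,
\[
\frac{bV}m=\frac X{X+Y}>\frac{\alpha x}{\alpha x+Y}=\frac{\alpha x}{m+yV}.
\]
If $V\le\alpha x$, then $V<m$, and so $bV(m+yV)\le(1-y^2)\alpha xm<\alpha xm$, a contradiction. Therefore
\begin{equation}\label{eq:v3}
v_3>x,\qquad (m-V)/\beta<y .
\end{equation}
The derivative of $(1-v_3)/B$ is $-1/B^2$, so
\[
R:=-v_3\frac{\partial\Psi}{\partial v_3}=\frac{(m-yV)(1-v_3)}Y-\frac{yV(1-v_1)}X+\frac{Cv_3}{YB}.
\]
We have $\beta(1-v_1)=B-C=bB-X$. Together with $bVY=aUX$, this gives $yV(1-v_1)/X=(aU-yV)/\beta=(m-V)/\beta$. Using $Y=y(\beta+V)$, $C/B>y$ and \eqref{eq:v3}, we obtain
\begin{align*}
YR&=(m-yV)(1-v_3)-y(m-V)-yV\frac{m-V}\beta+\frac{Cv_3}B\\
&>(m-yV)(1-v_3)-y(m-V)-y^2V+yv_3\\
&=bm+V(y-x+yv_3-y^2)\\
&>bm+bV(y-x)=abC>0 .
\end{align*}
Steps 1--3 give $dW/dm<0$.
\end{IEEEproof}

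\section{Proof of Lemma~\ref{lem:core}}\label{app:core}
\begin{IEEEproof}
A minimizer exists. By Lemmas~\ref{lem:diag} and~\ref{lem:one}, each minimizer is a lift of a scalar triple with $d_{13}=c$. All lifts of that triple are then minimizers, so it remains to identify the triple.

Let $\alpha\ge1$. By Lemmas~\ref{lem:one} and~\ref{lem:centered}, the triple is $(0,\lambda_1;0,1/\lambda_2)$ with $\lambda_1,\lambda_2>1$. Hence $\lambda_1\lambda_2=w^+(c)$. By \eqref{eq:cov}, $T(\lambda_1)/T(\lambda_2)=x/y=\xi/\zeta$. For a fixed product $\lambda_1\lambda_2$, this ratio is strictly increasing in $\lambda_1$, which gives uniqueness.

Let $\alpha<1$. By Lemma~\ref{lem:Z}, the triple is $\Z(x,y)$ with $(x,y)\in\Omega$, $x/y=\xi/\zeta$ and $F_3(x,y)=c$. By Lemma~\ref{lem:mono}, there is only one such point.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{IEEEproof}
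We start with an observation. Suppose a scalar triple has divergences $(d_{12},d_{23},d_{13})=(t_1,t_2,c)$, and its lifts are exactly the minimizers of \eqref{Pw} for some $\xi,\zeta$. Any triple with $d_{12}\le t_1$, $d_{23}\le t_2$ and $d_{13}\ge c$ is then a minimizer too, and hence one of these lifts. So $M_\alpha(t_1,t_2)=c$, and the lifts are exactly the maximizers in \eqref{P}.

\emph{Part (a) for $\alpha\ge1$.} Condition \eqref{eq:phase} holds because $\beta\le0$ and $\lambda_1,\lambda_2\in J_\alpha$. The triple $(0,\lambda_1;0,1/\lambda_2)$ has divergences $(t_1,t_2,h(\lambda_1\lambda_2))$. If the last is infinite, we are done. Otherwise apply Lemma~\ref{lem:core}(a) with $\xi=T(\lambda_1)$, $\zeta=T(\lambda_2)$ and $c=h(\lambda_1\lambda_2)$, and then the observation.

\emph{The value in part (b).} From now on let $\alpha<1$. For $(x,y)\in\Omega$ we have $F_3(x,y)>0$, since $\lambda=1$ implies $g(\lambda)>0$ and hence $u>0$. Apply Lemma~\ref{lem:core}(b) with $(\xi,\zeta,c)=(x,y,F_3(x,y))$. It shows that the lifts of $\Z(x,y)$ are exactly the minimizers. The gradients $\nabla_1d_{13}$ and $\nabla_3d_{13}$ are nonzero there, so \eqref{eq:crit} implies $F_1,F_2>0$. By the observation, $M_\alpha(F_1,F_2)=F_3$, with the stated maximizers. In particular, $(F_1,F_2)$ determines the maximizers, and these determine $(x,y)$ through \eqref{eq:crit}. So $(F_1,F_2)$ is injective.

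\emph{Surjectivity.} For $\omega\in(0,1)$, consider the ray $(x,y)=r(\omega,1-\omega)$, $0<r<1$. By Lemmas~\ref{lem:core}(b) and~\ref{lem:mono}, $F_3$ decreases along it from $\infty$ to $0$. The quantity
\[
\varphi(\omega,r)=F_1/\omega+F_2/(1-\omega)
\]
is the optimal value of \eqref{Pw} with $(\xi,\zeta)=(\omega,1-\omega)$ and $c=F_3$. This optimal value is strictly increasing in $c$, because every minimizer has $d_{13}=c$. It tends to $0$ with $c$, as the choice $\N_3=\N_2$ shows. It tends to $\infty$ with $c$, because for $0<\alpha<1$ the function $d_{13}$ is bounded on compact sets.

So $\varphi$ is continuous, and it strictly decreases in $r$ from $\infty$ to $0$. There is therefore a unique $r(\omega)$, continuous in $\omega$, at which $\varphi=t_1/\omega+t_2/(1-\omega)$. Equivalently,
\begin{equation}\label{eq:curve}
(1-\omega)(F_1-t_1)+\omega(F_2-t_2)=0 .
\end{equation}
Suppose $F_1\le t_1$ along a sequence $\omega\to1$. Then $F_2\to t_2$ by \eqref{eq:curve}, and by compactness a subsequence of the triples converges. Since $y\le1-\omega\to0$, equation \eqref{eq:crit} gives $\nabla_3d_{23}=0$ at the limit. This contradicts $d_{23}=t_2>0$. Hence $F_1>t_1$ for $\omega$ near $1$. In the same way $F_2>t_2$, and therefore $F_1<t_1$, for $\omega$ near $0$. At some intermediate $\omega$ we have $F_1=t_1$, and then $F_2=t_2$.

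\emph{Part (a) for $\alpha<1$.} Assume $\Theta(\lambda_1,\lambda_2)\ge0$. Put $v_1=\lambda_1$, $v_3=1/\lambda_2$, $\lambda=\lambda_1\lambda_2$, $x=T(\lambda_1)/T(\lambda)$ and $y=T(\lambda_2)/T(\lambda)$. Then $0<x,y<1$, $xA=(v_1-1)/T(\lambda)$ and $yB=(1-v_3)/T(\lambda)$. It follows that $K=G=0$. Lemma~\ref{lem:id} gives $g(\lambda)=0$, $f(\lambda)\le0$ and $1<\lambda<\alpha/\beta$. Hence $ab/(xy)=\lambda/(\alpha+\beta\lambda)^2>1$, which means $(x,y)\in\Omega$. Also $\lambda=\lambda_g\le\lambda_f$. So $\Z(x,y)=(0,\lambda_1;0,1/\lambda_2)$, and (a) follows from what we have proved of (b).

\emph{Failure of \eqref{eq:phase}.} Assume $\Theta(\lambda_1,\lambda_2)<0$, and let $\Z(x,y)$ be the maximizer. If it had $u=0$, Lemma~\ref{lem:centered} would give $v_1=\lambda_1$, $v_3=1/\lambda_2$ and $\Theta(\lambda_1,\lambda_2)\ge0$. So $u>0$, and the three means are distinct. The triple $(0,\lambda_1;0,1/\lambda_2)$ is feasible but is not a maximizer, so $M_\alpha(t_1,t_2)>h(\lambda_1\lambda_2)$.
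\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:chain}}\label{app:chain}
We need a sharp comparison between orders. Its proof is a single-crossing argument of the classical kind (cf.\ \cite{karlin}).

\begin{lemma}\label{lem:orders}
Let $\alpha\le\gamma$ be real, and let $\lambda\ge1$ lie in $J_\alpha\cap J_\gamma$. If two Gaussians satisfy $d_\alpha(\N,\N')\le h_\alpha(\lambda)$, then $d_\gamma(\N,\N')\le h_\gamma(\lambda)$.
\end{lemma}

\begin{IEEEproof}
By affine invariance, let $\N'=\N(\bm0,\bm I)$ and $\N=\N(\bmu,\operatorname{diag}(z_1,\dots,z_n))$. The hypothesis gives $z_j\in J_\alpha$ and $z_0:=\max\{1,z_1,\dots,z_n\}\le\lambda$. Write $q_t(z)=t+(1-t)z$. Each $z_j$ also lies in $J_\gamma$: either $z_j\in[1,\lambda]$, or $z_j<1$ and $q_\gamma(z_j)\ge q_\alpha(z_j)>0$.

Let $I_j$ be the interval between $1$ and $z_j$, and define the signed measure
\[
\rho=\sum_{j=1}^n\mu_j^2\,\delta_{z_j}+\Big(\sum_{j=1}^n\bm1_{I_j}(z)-\bm1_{[1,\lambda]}(z)\Big)\frac{|z-1|}z\,dz .
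\]
By \eqref{eq:closed} and the integral formula for $h_t$, we have $d_t(\N,\N')-h_t(\lambda)=\int d\rho/q_t$ for $t\in\{\alpha,\gamma\}$. The measure $\rho$ is nonnegative on $(0,z_0]$ and nonpositive on $(z_0,\infty)$. On the interval $J_\alpha\cap J_\gamma$, the ratio $q_\alpha/q_\gamma$ is positive and has derivative $(\gamma-\alpha)/q_\gamma^2\ge0$. Hence
\[
\int\frac{d\rho}{q_\gamma}\le\frac{q_\alpha(z_0)}{q_\gamma(z_0)}\int\frac{d\rho}{q_\alpha}\le0 ,
\]
as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:chain}]
Put $\lambda_i=w_{\alpha_i}^+(t_i)$ and $\Lambda_j=\lambda_1\cdots\lambda_j$, with $\Lambda_0=1$. The Gaussians $\N_j=\N(\bm0,\operatorname{diag}(1/\Lambda_j,1,\dots,1))$ satisfy the constraints and attain the bound.

To prove the bound we may assume $\Lambda_k\in J_\gamma$. Then all $\lambda_i$ and $\Lambda_j$ lie in $J_\gamma$, and Lemma~\ref{lem:orders} gives $d_\gamma(\N_{i-1},\N_i)\le h_\gamma(\lambda_i)$. Apply Theorem~\ref{thm:main}(a) at order $\gamma$ to $(\N_0,\N_{j-1},\N_j)$; its inequality is trivial when one of the two constraints is zero. By induction, $d_\gamma(\N_0,\N_j)\le h_\gamma(\Lambda_j)$ for all $j$.
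\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:range}}\label{app:range}
\begin{IEEEproof}
The upper bound is Theorem~\ref{thm:main}(a). For the lower bound we may assume $d_{13}<\infty$. Put $\lambda=w_\alpha^+(d_{13})$. We have $\beta\le\alpha$, $d_\beta(\N_j,\N_i)=d_{ij}$ and $w_\beta^+=1/w_\alpha^-$. Theorem~\ref{thm:chain} with $\gamma=\alpha$, applied to the chains $(\N_2,\N_1,\N_3)$ and $(\N_1,\N_3,\N_2)$, gives
\[
t_2\le h(\lambda/\lambda_1^-),\qquad t_1\le h(\lambda/\lambda_2^-).
\]
Both arguments of $h$ are at least one, so $\lambda_2^+\le\lambda/\lambda_1^-$ and $\lambda_1^+\le\lambda/\lambda_2^-$. This proves the lower bound.

For attainment it suffices to take $n=1$ and $\N_2=\N(0,1)$. Let $\Gamma_1$ be the set of $\N_1$ with nonnegative mean and $d_{12}=t_1$. By \eqref{eq:closed}, it is an arc parametrized by the variance in $[\lambda_1^-,\lambda_1^+]$. Define the arc $\Gamma_3$ in the same way by $d_{23}=t_2$. Pairs of endpoints of these arcs give the four values $d_{13}=h(\lambda_1^\pm\lambda_2^\pm)$. This attains the upper bound, and also the lower bound when it is positive.

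If the lower bound is zero, then $\lambda_2^-\le1/\lambda_1^+<1$ and $1/\lambda_1^-\ge\lambda_2^+$. So $d_\alpha(\N_2,\N_1)$ equals $h(1/\lambda_1^+)\le t_2$ at one end of $\Gamma_1$ and $h(1/\lambda_1^-)\ge t_2$ at the other. By continuity it equals $t_2$ somewhere on $\Gamma_1$. At that point $\N_3=\N_1$ lies in $\Gamma_3$ and gives $d_{13}=0$.

Both ends of the interval are thus attained on the connected set $\Gamma_1\times\Gamma_3$. Since $d_{13}$ is continuous with values in $[0,\infty]$, it takes every value in between.
\end{IEEEproof}

\end{document}
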